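# Local minima of multi-channel linear convolutional networks via min-cut ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss landscape of deep linear networks whose layers are stride-one, one-dimensional convolutions or polynomial graph filters, with any number of channels in each layer. Each layer bounds the ranks of the Toeplitz matrices of the end-to-end filter, and these min-cut bounds define an explicit variety. If the smallest width occurs at most twice in the network, we show that for generic data every local minimum attains all the bounds and is a local minimum of the loss on this variety. We then find necessary and sufficient conditions, for every depth and all filter sizes, under which generic local minima of convex losses are optimal among all filters. Up to rounding, each hidden width must reach a weighted harmonic mean of the input and output widths. One further channel is needed when these two widths agree.

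## 1 Introduction

Deep linear networks are a standard model for studying how composing layers affects optimization [2, 13]. The fully connected case is well understood. If no hidden layer is narrower than both the input and the output, every local minimum of a differentiable convex loss is global [16]. With a bottleneck, non-global minima can appear, but they come from the variety of low-rank matrices and not from its parametrization [20].

Convolutional layers behave differently. Baldi [1] asked whether locally connected linear networks have non-global local minima. Kohn, Merkh, Montúfar and Trager [14] showed that convolutional ones do, even when the network can express every filter of the right size. Their theory and its extension [15] concern a single channel per layer, where a network is a factorization of a scalar polynomial and can be analyzed through its roots. Practical networks have several channels. They are products of rectangular polynomial matrices, whose factors do not commute and can have kernels that vary with the frequency. Those works therefore leave open which widths prevent the parametrization from creating local minima.

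In this paper, we answer this question for generic data, with arbitrary input, output and hidden widths, arbitrary filter sizes and arbitrary depth. Our contributions are the following.

- We show that the Toeplitz ranks of the end-to-end filter equal their min-cut bounds, both for generic weights and at every local minimum for generic data. This holds for every architecture.
- We prove that if the smallest width occurs at most twice, then for generic data each local minimum gives a local minimum of the loss on the variety defined by those bounds (Theorem 1). This covers networks with bottlenecks.
- We characterize the architectures for which, with generic data and a smooth convex loss, every local minimum is optimal among all filters (Theorem 2). For example, take four layers of filter size 3 from 12 channels to 4. The property holds exactly when the hidden widths are at least $8,6,5$, in that order.

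**Organization.** Section 2 discusses earlier results, and Section 3 sets up the notation. Section 4 constructs deformations of a network with a prescribed product. Section 5 uses them to analyze local minima, and Section 6 derives the exact width conditions.

## 2 Related works

**Landscapes of linear networks.** Laurent and von Brecht [16] move a local minimizer while keeping its product fixed, and apply first-order optimality at the new points. We use this idea throughout. Their moves add constant rank-one matrices, whereas ours must respect degree bounds and change many layers at once. The distinction between minima caused by the function space and by the parametrization is due to [20]. Transferring minimality through local openness is developed in [18, 19].

**Convolutional and graph networks.** The closest works are [14, 15]. For one channel and stride one, the non-global critical points have repeated roots [14]. For one channel and strides larger than one, the nonzero critical points for generic data are smooth interior points of the function space [15]. Multi-channel networks have been studied for their inductive bias [12], and linear graph networks for convergence under conditions on the training trajectory [22].

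**Generic costs and matrix polynomials.** Excluding bad linear costs by a dimension count is familiar from the Burer–Monteiro method [4]. For univariate sums of squares, two squares already remove spurious minima [17]. We use the classical theory of minimal bases and Sylvester matrices [3, 8], and of divisors of matrix polynomials [9]. The one-layer case of our generic rank formula is known [21]. Our deformations use Wiener–Hopf factorization [5], as in the dressing method [23].

## 3 Preliminaries

**Networks and losses.** Fix positive widths $d_0=n,d_1,\dots,d_L=m$ and degrees $k_1,\dots,k_L\ge0$. Layer $\ell$ is a real $d_\ell\times d_{\ell-1}$ polynomial matrix $W_\ell(z)$ of degree at most $k_\ell$. Substituting the shift for $z$ gives a convolution of filter size $k_\ell+1$. Substituting a graph Laplacian gives a polynomial graph convolution [6].

The *level* of the index $\ell$ is $K_\ell=k_1+\dots+k_\ell$, and $K=K_L$. The end-to-end filter of $\theta=(W_1,\dots,W_L)$ is
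$$\mu(\theta)=W_L\cdots W_1\in\mathcal W,$$
where $\mathcal W$ is the Euclidean space of $m\times n$ polynomial matrices of degree at most $K$. We write $B_\ell=W_\ell\cdots W_1$ and $A_\ell=W_L\cdots W_{\ell+1}$, with empty products equal to $I$. The image of $d\mu_\theta$ is spanned by the matrices $A_\ell EB_{\ell-1}$ with $\deg E\le k_\ell$. An index $\ell\in\{0,\dots,L\}$ is *narrow* if $d_\ell$ equals $r:=\min_i d_i$.

A *loss* is a function $f:\mathcal W\to\mathbb R$ with locally Lipschitz gradient. We put $f_C=f-\langle C,\cdot\rangle$, and *generic data* means Lebesgue-almost every $C\in\mathcal W$. For least squares $\frac12\|\mathcal DW-y\|^2$ with an injective design map $\mathcal D$, we have $C=\mathcal D^\top y$. Our results then hold for almost every label vector $y$.

**Toeplitz ranks and the min-cut variety.** For $e\ge0$, let $\mathsf T_e(W)$ be multiplication by $W$ on polynomial vectors of degree at most $e$. This is the Toeplitz matrix of the network on signals of length $e+1$. After $\ell$ layers, such a signal lies in a space of dimension $d_\ell(K_\ell+e+1)$. The same reasoning applies to the transposed network. Hence the image of $\mu$ lies in the algebraic set $\mathcal V\subseteq\mathcal W$ defined by
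$$\operatorname{rank}\mathsf T_e(W)\le\min_{0\le \ell\le L} d_\ell(K_\ell+e+1),\qquad \operatorname{rank}\mathsf T_e(W^\top)\le\min_{0\le \ell\le L} d_\ell(K-K_\ell+e+1)\tag{1}$$
for all $e\ge0$.

**Lemma 1.** *Let $M_t\to M_0$ be matrices with $\operatorname{rank}M_t\le\operatorname{rank}M_0$. Every $x\in\ker M_0$ is a limit of vectors $x_t\in\ker M_t$. If $M_t$ is differentiable at $0$, then $\dot M_0\ker M_0\subseteq\operatorname{im}M_0$.*

*Proof.* The ranks agree for small $t$, so the kernels vary continuously. For the second claim, let $t\to0$ in $(M_t-M_0)x_t/t\in\operatorname{im}M_0$. ∎

**Polynomial matrices as bundle maps.** To keep track of degrees, we use vector bundles on the projective line over $\mathbb R$ [10]. A map $\mathcal O(a)\to\mathcal O(b)$ is a real polynomial of degree at most $b-a$, and is zero if $b<a$. Every bundle is a direct sum of such line bundles [11]. The word *everywhere* refers to all points of $\mathbb C\cup\{\infty\}$.

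The kernel $N$ and image sheaf $\Lambda$ of a bundle map $M:U\to V$ are bundles. Thus $M=\lambda\pi$, where
$$0\to N\xrightarrow{\ \eta\ }U\xrightarrow{\ \pi\ }\Lambda\to0$$
is exact everywhere and $\lambda:\Lambda\to V$ has full column rank over $\mathbb R(z)$. In the terms of [8], the columns of $\eta$ are a minimal basis of the kernel.

We regard $W_\ell$ as a map $V_{\ell-1}\to V_\ell$, where $V_\ell=\mathcal O(K_\ell)^{d_\ell}$. Put $H_e(U)=\operatorname{Hom}(\mathcal O(-e),U)$. Each bundle map $M:U\to V$ induces $\mathsf T_e(M):H_e(U)\to H_e(V)$. For $e\ge0$, the elements of $H_e(V_\ell)$ generate $V_\ell$ everywhere, and their polynomial multiples span $H_{e'}(V_\ell)$ for $e'\ge e$.

Let $\eta_\ell:N_\ell\to V_\ell$ be the kernel of $A_\ell$. The layers induce maps $\nu_\ell:N_{\ell-1}\to N_\ell$ with $W_\ell\eta_{\ell-1}=\eta_\ell\nu_\ell$. Note that $N_0=\ker\mu(\theta)$ and $N_L=0$.

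**Lemma 2 (Extension).** *If $\Phi:U\to V_\ell$ is a bundle map, every map $\ker\Phi\to V_\ell$ extends to $U$.*

*Proof.* The obstruction lies in $\operatorname{Ext}^1(\operatorname{im}\Phi,V_\ell)$. Each summand $\mathcal O(b)$ of $\operatorname{im}\Phi$ has $b\le K_\ell$, and then $H^1(\mathcal O(K_\ell-b))=0$. ∎

Finally, let $s$ be a local coordinate at a point $\zeta$. In suitable bases over $\mathbb C[[s]]$, a polynomial matrix has the *Smith form* $\operatorname{diag}(s^{p_1},\dots,s^{p_\rho})$, padded with zeros, where $\rho$ is its rank. The point $\zeta$ is an *eigenvalue* if some $p_a>0$.

## 4 Deforming a network with a prescribed product

This section constructs two kinds of deformation. In both, we modify the network separately on two charts of the projective line and then glue.

Let $\mathcal A$ be the Banach algebra of real Laurent series with $\sum_q|a_q|\varrho^q<\infty$. We choose $\varrho$ so that the finitely many fixed rational matrices used below have no pole on $|z|=\varrho$. Consider a matrix over $\mathcal A$ between direct sums of line bundles. It is a *$+$map* if it has no negative powers. It is a *$-$map* if each entry from $\mathcal O(a)$ to $\mathcal O(b)$ has only powers at most $b-a$. A matrix of both kinds is a bundle map. Exact sequences of bundles split by $+$maps and by $-$maps, because $\mathbb R[z]$ and $\mathbb R[1/z]$ are principal ideal domains.

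By the inverse function theorem, every endomorphism $g$ of $V_\ell$ over $\mathcal A$ close to $I$ factors as $g=h^+(h^-)^{-1}$, with invertible $\pm$maps $h^\pm$ close to $I$. We take $h^\pm=I$ when $g=I$. Suppose that $W_\ell^\pm$ are $\pm$maps close to $W_\ell$ and that
$$W_\ell^+g_{\ell-1}=g_\ell W_\ell^-,\qquad g_\ell=h_\ell^+(h_\ell^-)^{-1}.\tag{2}$$
Then
$$W_\ell':=(h_\ell^+)^{-1}W_\ell^+h_{\ell-1}^+=(h_\ell^-)^{-1}W_\ell^-h_{\ell-1}^-\tag{3}$$
is of both kinds. It is therefore a layer of degree at most $k_\ell$, close to $W_\ell$.

**Proposition 1 (Transport).** *Let $\mu(\theta)=\lambda\pi$ with kernel $\eta$. Let $(\eta_t,\pi_t)$ and $(\eta_t',\pi_t')$ tend to $(\eta,\pi)$, with $\pi_t\eta_t=\pi_t'\eta_t'=0$. Suppose that $\theta_t\to\theta$ and $\mu(\theta_t)=\lambda\pi_t$. Then for small $t$ there are $\theta_t'\to\theta$ such that $\mu(\theta_t')=\lambda\pi_t'$ and*
$$\ker\big(B_\ell(\theta'_t)\eta'_t\big)=\ker\big(B_\ell(\theta_t)\eta_t\big)\quad\text{for all }\ell.$$

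*Proof.* Choose $\pm$maps $\sigma^\pm$ with $\pi\sigma^\pm=I$. The $\pm$maps $F^\pm=(\eta_t,\ \sigma^\pm(\pi_t\sigma^\pm)^{-1})$ from $N_0\oplus\Lambda$ to $V_0$ are invertible for small $t$. Define $F'^\pm$ likewise from the primed pair, and set $h_0^\pm=F^\pm(F'^\pm)^{-1}$. Then
$$h_0^\pm\to I,\qquad \pi_th_0^\pm=\pi_t',\qquad h_0^\pm\eta_t'=\eta_t.$$
Hence $g_0=h_0^+(h_0^-)^{-1}$ satisfies $\pi_tg_0=\pi_t$ and $g_0\eta_t=\eta_t$. So $g_0=I+\eta_ty\pi_t$ for some $y\to0$.

Let $\lambda^\dagger$ be a rational left inverse of $\lambda$. With all layers and products taken at $\theta_t$, set
$$W_\ell^\pm=W_\ell,\qquad g_\ell=I+B_\ell\eta_ty\lambda^\dagger A_\ell .$$
This agrees with $g_0$ above, satisfies (2), and gives $g_L=I$. The network (3) has product $\lambda\pi_th_0^+=\lambda\pi_t'$. It also satisfies $B_\ell'\eta_t'=(h_\ell^+)^{-1}B_\ell\eta_t$. ∎

We next show that the maps between the kernels can be perturbed freely.

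**Proposition 2 (Moving the kernel maps).** *Let $\nu_\ell'\in\operatorname{Hom}(N_{\ell-1},N_\ell)$ be sufficiently close to $\nu_\ell$. There is a network $\theta'$ with $\mu(\theta')=\mu(\theta)$, tending to $\theta$ as $\nu'\to\nu$, whose maps $A'_\ell$ have kernels $\eta_\ell':N_\ell\to V_\ell$ satisfying*
$$\eta_0'=\eta_0,\qquad W_\ell'\eta_{\ell-1}'=\eta_\ell'\nu_\ell'.$$
*Suppose also that $\overline N_\ell\subseteq N_\ell$ are direct summands such that $\nu_\ell\overline N_{\ell-1}\subseteq\overline N_\ell$ and $\nu_\ell'-\nu_\ell$ takes values in $\overline N_\ell$. If $\overline N_j=0$, then $A_j'=A_j$ and $B_j'=B_j$.*

*Proof.* Choose $\pm$maps $\rho_\ell^\pm$ with $\rho_\ell^\pm\eta_\ell=I$. Their difference vanishes on $\ker A_\ell$, so it equals $X_\ell A_\ell$ for a rational matrix $X_\ell$. With $\epsilon_\ell=\nu_\ell'-\nu_\ell$ and $Y_0=0$, put
$$W_\ell^\pm=W_\ell+\eta_\ell\epsilon_\ell\rho_{\ell-1}^\pm,\qquad Y_\ell=\nu_\ell'Y_{\ell-1}+\epsilon_\ell X_{\ell-1},\qquad g_\ell=I+\eta_\ell Y_\ell A_\ell .$$
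We have $A_\ell W_\ell^\pm=A_{\ell-1}$ and $W_\ell^\pm\eta_{\ell-1}=\eta_\ell\nu_\ell'$, from which (2) follows. Also $g_0=I$ and $g_L=I$.

The network (3) therefore has $A_\ell'=A_\ell h_\ell^\pm$, and its product is unchanged. Since $g_\ell\eta_\ell=\eta_\ell$, the two maps $(h_\ell^\pm)^{-1}\eta_\ell$ agree. They define the required $\eta_\ell'$.

Under the additional assumptions, induction shows that $Y_\ell$ takes values in $\overline N_\ell$, and that $W_\ell^+\cdots W_1^+-B_\ell$ takes values in $\eta_\ell\overline N_\ell$. Both vanish for $\ell=j$. Thus $h_j^\pm=I$, which gives the last claim. ∎

## 5 Local minima for generic data

We first show that generic data force a first-order rigidity on the fiber of $\mu$ through a local minimizer. The deformations above then turn this rigidity into information about the network.

**Definition 1.** A nonempty relatively open set $\mathcal U\subseteq\mu^{-1}(W)$ is *rigid* if every $\delta\in\operatorname{im}d\mu_\theta$, for every $\theta\in\mathcal U$, satisfies the following.

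- **(R1)** For all $e\ge0$, $\mathsf T_e(\delta)\ker\mathsf T_e(W)\subseteq\operatorname{im}\mathsf T_e(W)$. The same holds for $\delta^\top$ and $W^\top$.
- **(R2)** At each eigenvalue, in any bases giving the Smith form of $W$, there is $c\in\mathbb C$ such that $\delta_{aa}\equiv c\,p_as^{p_a-1}\pmod{s^{p_a}}$ for all $a$ with $p_a>0$.

**Proposition 3.** *For every architecture, every loss $f$ and almost every $C$, the fiber through each local minimizer of $f_C\circ\mu$ contains a rigid set of local minimizers.*

*Proof.* The bundles $\ker W$ and $\ker W^\top$ have finitely many possible splitting types, since their summands have degrees between $-(m+n)K$ and $0$. These types determine all the Toeplitz ranks.

We use analytic cylindrical cell decomposition for semialgebraic sets and functions [7]. It partitions $\mathcal W$ into finitely many analytic cells $\mathcal Y$, and the graph of $\mu$ into finitely many cells, with two properties:

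- On each $\mathcal Y$, the two splitting types are constant, and the eigenvalues are analytic functions with constant Smith exponents.
- Each cell of the graph projects submersively onto some $\mathcal Y$, and its fibers are connected analytic manifolds.

Every $\delta\in T_W\mathcal Y$ satisfies (R1), by Lemma 1. For (R2), take a curve $W_t$ in $\mathcal Y$ with velocity $\delta$, and follow an eigenvalue $\zeta_t$. Multiplication by $W_t(\zeta_t+s)$ modulo $s^{p_a}$ has constant rank. By Lemma 1, $\delta+\dot\zeta_0\,\partial_sW$ maps its kernel into its image. In Smith bases, the $(a,a)$ entry therefore vanishes modulo $s^{p_a}$. This is (R2) with $c=-\dot\zeta_0$, because derivatives of the basis changes contribute only multiples of $s^{p_a}$ to that entry.

For $W\in\mathcal Y$ and a cell $\gamma$ of the graph above $\mathcal Y$, let $\Sigma_{W,\gamma}$ be the span of $\operatorname{im}d\mu_\theta$ over the fiber of $\gamma$ at $W$. By submersivity, $\Sigma_{W,\gamma}\supseteq T_W\mathcal Y$. Hence the semialgebraic set
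$$\mathcal B=\{(W,G): G\perp\Sigma_{W,\gamma}\text{ for some }\gamma\text{ with }\Sigma_{W,\gamma}\ne T_W\mathcal Y\}$$
has dimension less than $\dim\mathcal W$. Its image under the locally Lipschitz map $(W,G)\mapsto\nabla f(W)-G$ is null. Take $C$ outside this image.

Let $\theta$ be a local minimizer and $W=\mu(\theta)$. All nearby points of its fiber are local minimizers. The cells are locally closed and finite in number, so some nonempty relatively open set $\mathcal U$ of these points lies in one cell $\gamma$. The vector $G=\nabla f(W)-C$ is orthogonal to $\operatorname{im}d\mu$ on $\mathcal U$. By analyticity, $G\perp\Sigma_{W,\gamma}$. Since $(W,G)\notin\mathcal B$, we get $\Sigma_{W,\gamma}=T_W\mathcal Y$, so $\mathcal U$ is rigid. ∎

### 5.1 Rigidity forces the min-cut ranks

Call $e$ *tight* at $\theta$ if, for some $j\in\{0,\dots,L\}$, the map $\mathsf T_e(B_j)$ is surjective and $\mathsf T_e(A_j)$ is injective. This is an open condition on $\theta$. It implies equality in the first bound of (1).

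**Proposition 4.** *Let $\mathcal U$ be a nonempty relatively open subset of $\mu^{-1}(W)$ satisfying (R1). On some nonempty relatively open subset of $\mathcal U$, every $e\ge0$ is tight.*

*Proof.* We use induction on $e$, shrinking $\mathcal U$ finitely many times.

Suppose first that $\mathcal O(-e)$ is not a summand of $N_0=\ker W$. If $e=0$, then $\mathsf T_0(W)$ is injective and $j=0$ works. Otherwise $\ker\mathsf T_e(W)$ is spanned by multiples of $\ker\mathsf T_{e-1}(W)$. Let $j$ witness the tightness of $e-1$. Then $\mathsf T_e(B_j)$ is surjective and vanishes on $\ker\mathsf T_e(W)$, so $\mathsf T_e(A_j)$ is injective. No shrinking is needed.

Now let $x:\mathcal O(-e)\to N_0$ be the inclusion of a summand. Let $j\ge1$ be the least index such that $\mathsf T_e(B_j)$ vanishes on $\ker\mathsf T_e(W)$ throughout $\mathcal U$. Choose $\theta\in\mathcal U$ at which $\mathsf T_e(B_{j-1})$ does not vanish on this kernel. It suffices to prove that $\mathsf T_e(B_j)$ is surjective at $\theta$.

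**Step 1: deformations that fix $A_j$ and $B_j$.** Put $b_0=-e$. Recursively, let $b_\ell$ be the least degree of a summand of $N_\ell$ that is at least $b_{\ell-1}$, or $\infty$ if there is none. Let $\overline N_\ell$ be the sum of the summands of degree at least $b_\ell$. A nonzero map of line bundles cannot lower the degree, so every map $N_{\ell-1}\to N_\ell$ sends $\overline N_{\ell-1}$ into $\overline N_\ell$.

We have $\ker\mathsf T_e(W)=\eta_0H_e(\overline N_0)$ and $B_\ell\eta_0=\eta_\ell\nu_\ell\cdots\nu_1$. The choice of $\theta$ thus gives $\overline N_\ell\ne0$ for $\ell<j$. For these $\ell$, choose summands $\mathcal L_\ell\cong\mathcal O(b_\ell)$ of $N_\ell$, with $\mathcal L_0=\operatorname{im}x$.

We claim that $\overline N_j=0$. Otherwise the chain $\mathcal L_0,\dots,\mathcal L_{j-1}$ of nondecreasing degrees extends to $N_j$. Then $\nu_j'\cdots\nu_1'x$ is a nonzero polynomial function of $\nu'$, so it is nonzero for some $\nu'$ arbitrarily near $\nu$. Proposition 2 gives a point of $\mathcal U$ with $B_j'\eta_0x\ne0$, contrary to the choice of $j$.

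Apply Proposition 2 to all sufficiently small perturbations with values in the $\overline N_\ell$. We obtain a family $\mathcal F\subseteq\mathcal U$ on which $A_j$ and $B_j$ are constant.

**Step 2: a spanning property.** We show that
$$\operatorname{span}\{EB'_{j-1}\eta_0x:\ \theta'\in\mathcal F,\ E\in\operatorname{Hom}(V_{j-1},V_j)\}=H_e(V_j).\tag{4}$$
Put $x'=\nu'_{j-1}\cdots\nu_1'x$. Then $B'_{j-1}\eta_0x=\eta'_{j-1}x'$ and $\nu_j'x'=0$.

The kernel of $(W_j',\eta_j'):V_{j-1}\oplus N_j\to V_j$ is $N_{j-1}$, embedded by $(\eta'_{j-1},-\nu_j')$. By Lemma 2, every map $N_{j-1}\to V_j$ has the form $E\eta'_{j-1}-E'\nu_j'$. Hence the span in (4) contains $v\operatorname{pr}(x')$ for every $v:\mathcal L_{j-1}\to V_j$, where $\operatorname{pr}$ is the projection onto $\mathcal L_{j-1}$.

For $\ell<j$, perturb $\nu_\ell$ by an arbitrary small map $q_\ell:\mathcal L_{\ell-1}\to\mathcal L_\ell$. Then $\operatorname{pr}(x')$ is affine in each $q_\ell$, with top-degree part $q_{j-1}\cdots q_1$. Its values therefore span all polynomials of degree at most $b_{j-1}+e$. For $j=1$, this simply says that $\operatorname{pr}(x')=1$. The entries of $v$ are arbitrary polynomials of degree at most $K_j-b_{j-1}\ge0$. Taking products proves (4).

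**Step 3: surjectivity.** Apply (R1) to $A_jEB'_{j-1}$. By (4), we get $\operatorname{im}\mathsf T_e(A_j)=\operatorname{im}\mathsf T_e(W)$. It follows that the same equality holds for every $e'\ge e$, and that $A_j$ and $W=\lambda\pi$ have the same image sheaf.

Fix $\theta'\in\mathcal F$ and $E$. Obtain $\theta_t$ from $\theta'$ by adding $tE$ to layer $j$. Then $\mu(\theta_t)=\lambda\pi_t$ with $\pi_t\to\pi$. Moreover,
$$\operatorname{rank}\mathsf T_{e'}(\mu(\theta_t))\le\operatorname{rank}\mathsf T_{e'}(W)\quad\text{for all }e'.$$
For $e'<e$, this holds because $W$ attains the bound (1). For $e'\ge e$, it holds because $\mu(\theta_t)$ factors through $A_j$.

Applying Lemma 1 to each column of $\eta_0$ gives $\eta_t\to\eta_0$ with $\pi_t\eta_t=0$. Proposition 1, with primed pair $(\eta_0,\pi)$, transports $\theta_t$ to a point of $\mathcal U$. At that point, the first $j$ layers annihilate $\eta_0H_e(N_0)$. Hence $B_j(\theta_t)=B_j+tEB'_{j-1}$ annihilates $\eta_tH_e(N_0)$.

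This space has the same dimension as $\ker\mathsf T_e(W)=\ker\mathsf T_e(B_j)$. Lemma 1 now gives $EB'_{j-1}\eta_0x\in\operatorname{im}\mathsf T_e(B_j)$. By (4), $\mathsf T_e(B_j)$ is surjective. So $e$ is tight at $\theta$, and we shrink $\mathcal U$ around $\theta$. ∎

**Remark 1 (Generic ranks).** On a dense open set of weights, the splitting types of $\ker\mu(\theta)$ and $\ker\mu(\theta)^\top$ are locally constant. There (R1) holds by Lemma 1. Proposition 4 and its transpose show that generic weights give equality in (1). By Proposition 3, so does every local minimizer for generic data. Neither statement restricts the architecture.

### 5.2 Networks with a square product

In this subsection, $m=n$ and $W=\mu(\theta)$ has nonzero determinant. After a real Möbius change of coordinate, $\infty$ is not an eigenvalue of $W$. For $1\le j\le L$, write $A_j=\lambda_j\pi_j$ with image sheaf $\Lambda_j$, and put
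$$R_j=\pi_jB_j:V_0\to\Lambda_j .$$
This is a square map, and $R_L=W$.

**Lemma 3.** *Suppose that $\det R_j$ has only simple zeros.*

1. *If $j=L$, then $d\mu_\theta$ is surjective.*
2. *If $j<L$, $d_j>n$ and $B_{j-1}$ is injective everywhere, then $B_j$ is injective everywhere at some points of $\mu^{-1}(W)$ arbitrarily close to $\theta$.*

*Proof.* Let $Z$ be the set of zeros of $\det R_j$. The determinant of the square map $\Phi=(B_j,\eta_j):V_0\oplus N_j\to V_j$ has the same simple zeros. For $\zeta\in Z$, let $(x_\zeta,-\varphi_\zeta)$ span $\ker\Phi(\zeta)$, with conjugate choices at conjugate points. Then $x_\zeta\ne0$ and $R_j(\zeta)x_\zeta=0$. Consider
$$\Psi\big(W_1',\dots,W_j',\eta',(\varphi_\zeta')\big)=\big(B_j'(\zeta)x_\zeta-\eta'(\zeta)\varphi_\zeta'\big)_{\zeta\in Z},$$
where $\eta'\in\operatorname{Hom}(N_j,V_j)$ and all families are symmetric under conjugation.

**The map $\Psi$ is a submersion at the base point.** We may check this after complexifying. Fix $\zeta\in Z$ and a nonzero row $y_j$ with $y_j\Phi(\zeta)=0$. Put $y_{\ell-1}=y_\ell W_\ell(\zeta)$, so that $y_0=0$. Let $i\ge1$ be least with $y_i\ne0$.

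For any $u_i\in\mathbb C^{d_i}$, put $u_\ell=W_\ell(\zeta)u_{\ell-1}$ for $\ell>i$. Define $X_\ell=u_\ell y_\ell/(z-\zeta)$ for $\ell\ge i$, and $X_\ell=0$ otherwise. The variations
$$\dot W_\ell=X_\ell W_\ell-W_\ell X_{\ell-1},\qquad\dot\eta=X_j\eta_j$$
have zero residue at $\zeta$, so they are polynomials of admissible degree. They give $\dot\Phi=X_j\Phi$.

This variation leaves the components of $\Psi$ at other points of $Z$ unchanged to first order. It changes the component at $\zeta$ by $cu_j$, where $c=y_j\,\partial_z\Phi(\zeta)(x_\zeta,-\varphi_\zeta)$. Here $c\ne0$ because the zero is simple. The possible vectors $u_j$ form a subspace that contains $\operatorname{im}B_j(\zeta)$ and is not annihilated by $y_j$. Varying $\varphi'_\zeta$ adds $\operatorname{im}\eta_j(\zeta)$. Since $\operatorname{im}\Phi(\zeta)=\ker y_j$, these directions span $\mathbb C^{d_j}$. This proves the claim.

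**Part 1.** Here $N_L=0$. By the claim, every element of $\mathcal W$ is congruent modulo $\operatorname{im}d\mu_\theta$ to some $\Delta$ with $\Delta(\zeta)x_\zeta=0$ for all $\zeta\in Z$. Then $\Delta W^{-1}$ has no poles and is bounded at infinity, so it is a constant $g$. Finally, $\Delta=(gW_L)B_{L-1}$ lies in $\operatorname{im}d\mu_\theta$.

**Part 2.** For each $\zeta\in Z$, some complex tangent vector to $\Psi^{-1}(0)$ has $\dot\varphi_\zeta\ne0$. Indeed, $N_j\ne0$ and $B_{j-1}(\zeta)x_\zeta\ne0$. We can thus choose $\dot\varphi_\zeta\ne0$ and a constant variation $E$ of $W_j$ with
$$EB_{j-1}(\zeta)x_\zeta=\eta_j(\zeta)\dot\varphi_\zeta,$$
and cancel the other components as above. Each $\dot\varphi_\zeta$ is therefore a nonzero linear map on the real tangent space. So there are real solutions of $\Psi=0$ arbitrarily near the base point with all $\varphi'_\zeta\ne0$.

For such a solution, put $\Phi'=(B_j',\eta')$. Its determinant is nonzero, has degree $|Z|$ and vanishes on $Z$. Its zeros are thus exactly the points of $Z$, and they are simple. The kernel at $\zeta$ is spanned by $(x_\zeta,-\varphi_\zeta')$, so $B_j'$ is injective everywhere.

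Since $R_j(\zeta)x_\zeta=0$, the map $\pi'=(R_j,0)\Phi'^{-1}$ has no poles. It is close to $\pi_j$, and it satisfies $\pi'\eta'=0$ and $\pi'B_j'=R_j$. Apply Proposition 1 to layers $j+1,\dots,L$, with a constant unprimed family. This gives nearby layers with product $\lambda_j\pi'$. The whole network has product $\lambda_jR_j=W$. ∎

**Proposition 5.** *Suppose that all hidden widths exceed $n$. Every nonempty relatively open $\mathcal U\subseteq\mu^{-1}(W)$ satisfying (R2) contains a point where $d\mu$ is surjective.*

*Proof.* We show that if $\theta\in\mathcal U$ and $B_{j-1}$ is injective everywhere, then $\det R_j$ has only simple zeros. Starting from $B_0=I$, repeated use of Lemma 3 then proves the proposition.

Work at an eigenvalue, in Smith bases for $W$. The matrices satisfying (R2) form a $\mathbb C[[s]]$-module, which contains all $A_jEB_{j-1}$. Since $B_{j-1}$ has a left inverse over $\mathbb C[[s]]$, the module contains $ye_b^\top$ for every local section $y$ of $\Lambda_j$ and every coordinate vector $e_b$.

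Suppose that at least two exponents are positive. Given $b$, choose $a\ne b$ with $p_a>0$. The $(a,a)$ entry of $ye_b^\top$ is zero, so $c=0$ in (R2). Hence $s^{p_b}$ divides $y_b$ for every $b$, and $y\in\operatorname{im}W$.

If only $p_b$ is positive, (R2) shows that $s^{p_b-1}$ divides $y_b$. In both cases, $\Lambda_j/\operatorname{im}W$ has length at most one at this point. That length is the order of vanishing of $\det R_j$. ∎

### 5.3 From parameter space to the min-cut variety

We now combine the two cases. When every filter has size at least two, the hypothesis below says that the smallest of $d_0,\dots,d_L$ occurs at most twice.

**Theorem 1.** *Suppose that the narrow indices occupy at most two levels. For every loss $f$ and almost every $C$, if $\theta$ is a local minimizer of $f_C\circ\mu$, then $W=\mu(\theta)$ gives equality in (1) and is a local minimizer of $f_C$ on $\mathcal V$.*

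*Proof.* Proposition 3 gives a rigid set $\mathcal U\subseteq\mu^{-1}(W)$ of local minimizers. Apply Proposition 4 to the network and then to its transpose. We obtain a point of $\mathcal U$ at which every $e$ is tight on both sides. In particular, equality holds in (1).

**A square middle factor.** Some index $i$ witnesses tightness for infinitely many $e$. Then $B_i$ is surjective everywhere and $\ker A_i=0$. Thus $\operatorname{rank}W=d_i$, which forces $d_i=r$. Similarly, there is a narrow index $i'$ for which $A_{i'}$ is injective everywhere.

Since $\operatorname{rank}W=r$, the product between any two narrow indices has nonzero determinant. If $i'<i$, that product is surjective everywhere and hence constant, so we may replace $i$ by $i'$. Between narrow indices at the same level, the product is a constant invertible matrix. By the hypothesis, we can therefore move $i$ and $i'$ towards each other until no narrow index lies strictly between them. We obtain
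$$W=PSQ,\qquad Q=B_i,\quad S=W_{i'}\cdots W_{i+1},\quad P=A_{i'},$$
with $Q$ surjective everywhere and $P$ injective everywhere.

Suppose that $i<i'$. Smith bases for $S$ extend through $P$ and $Q$ to Smith bases for $W$. So (R2) passes to the middle network when the outer layers are held fixed. By Proposition 5, we can move within $\mathcal U$ until the middle network has surjective differential. Call the resulting point $\theta^\circ$. If $i=i'$, no move is needed.

**Openness onto $\mathcal V$.** Let $W'\to W$ within $\mathcal V$. No Toeplitz rank of $W'$ exceeds that of $W$, so Lemma 1 gives $\eta'\to\eta_0$ with $W'\eta'=0$.

By Lemma 2, restriction from $\operatorname{Hom}(V_0,V_i)$ to $\operatorname{Hom}(N_0,V_i)$ is surjective. Lemma 1 therefore gives $Q'\to Q$ with $Q'\eta'=0$. For $W'$ close to $W$, the map $Q'$ is surjective everywhere with kernel $\eta'$, so $W'$ factors through it. The transposed argument gives $P'\to P$ and
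$$W'=P'S'Q'.$$
Here $S'\to S$, because $S\mapsto PSQ$ is an injective linear map. We take $Q'=I$ if $i=0$, and $P'=I$ if $i'=L$.

Proposition 1 realizes $Q'$ by layers close to the first $i$ layers of $\theta^\circ$. Its transpose does the same for $P'$. If $i<i'$, the submersion theorem realizes $S'$ by nearby middle layers. If $i=i'$, then $S'$ is a constant close to $I$, which we absorb into an adjacent layer.

Thus $W'=\mu(\theta')$ with $\theta'\to\theta^\circ$. Since $\theta^\circ$ is a local minimizer, $f_C(W')\ge f_C(W)$ for all $W'\in\mathcal V$ close to $W$. ∎

**Remark 2.** If all $k_\ell=0$, then $\mathcal V$ is the variety of matrices of rank at most $r$, and Theorem 1 agrees with [20]. The single-channel networks of [14] with two or more nontrivial filters lie outside its hypothesis, since all their indices are narrow.

## 6 The exact widths for global optimality

This section determines when the layers impose no constraint on a generic local minimum. By transposition, we may assume that $n\ge m$.

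**Theorem 2.** *Let $n\ge m$. The following are equivalent.*

- **(a)** *For every loss $f$ and almost every $C$, every local minimizer $\theta$ of $f_C\circ\mu$ satisfies $\nabla f_C(\mu(\theta))=0$. In particular, if $f$ is convex, then $\mu(\theta)$ minimizes $f_C$ over $\mathcal W$.*
- **(b)** *For almost every $W^*\in\mathcal W$, every local minimizer of $\|\mu(\theta)-W^*\|^2$ has zero error.*
- **(c)** *For every index $\ell$ and integer $t\ge1$,*
$$d_\ell(K_\ell+t)\ge\min\{nt,\ m(K+t)\}.\tag{5}$$
*In addition, if $m=n$, then $d_\ell\ge n+1$ whenever $0<K_\ell<K$.*

*Proof.* Assume (c). Letting $t\to\infty$ in (5) gives $d_\ell\ge m$, so $r=m$. If $n>m$ and $d_\ell=m$, then (5) for large $t$ forces $K_\ell=K$. If $n=m$, every narrow level is $0$ or $K$. So Theorem 1 applies. The first bound in (1) is vacuous by (5), and the second is vacuous because $d_\ell\ge m$. Hence $\mathcal V=\mathcal W$, which gives (a).

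Taking $f=\frac12\|\cdot\|^2$ shows that (a) implies (b). It remains to show that (b) fails when (c) does.

**Failure of (5).** By Remark 1 for one layer, a generic element of $\mathcal W$ has Toeplitz matrices of full rank. Thus $\mathcal V$ is a proper algebraic subset. A small neighborhood of a point where $d\mu$ has maximal rank is mapped onto a submanifold of positive codimension. Every target in a small tubular neighborhood has a nearest point on this submanifold. Targets off the submanifold then give local minimizers with nonzero error, and they contain an open set.

**A third narrow level.** Suppose that (5) holds, $m=n$, and $d_j=n$ with $0<K_j<K$. Use diagonal layers on the first $n$ channels to obtain monic diagonal products $S_1=B_j$ and $S_2=A_j$, of degrees $K_j$ and $K-K_j$. Choose all roots real and distinct, except that the first diagonal entries of $S_1$ and $S_2$ share the root $0$. By part 1 of Lemma 3, every pair near $(S_1,S_2)$ is realized by the two halves of the network.

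Put $W=S_2S_1$. It has only finitely many factorizations $S_2'S_1'$ of these degrees with $S_1'$ monic. Indeed, the diagonal entries of $W$ are pairwise coprime. The quotient of $\mathbb R[z]^n$ by the row module of $W$ is therefore cyclic of finite length, and has finitely many submodules. The row module of $S_1'$ corresponds to one of these, and it determines the monic matrix $S_1'$.

Fix a small closed interval $J$ around $0$ containing no other root. Among pairs with $S'_1$ monic, choose a compact neighborhood $\mathcal N$ of $(S_1,S_2)$ such that:

- every pair in $\mathcal N$ is realizable;
- $\det S_1'$ has a zero in $J$ throughout $\mathcal N$;
- $\mathcal N$ contains no other factorization of $W$.

For $W^*$ close to $W$, the last property shows that $\|S_2'S_1'-W^*\|^2$ attains its minimum over $\mathcal N$ at an interior point. This point is a local minimizer among all pairs, since a constant change of basis makes any nearby $S_1'$ monic. Any weights realizing it are a local minimizer for the network.

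The first diagonal entry of $W$ has a double zero at $0$. Adding a small constant of the appropriate sign removes its zeros in $J$. So there is an open set of targets near $W$ whose determinants have no zero in $J$. For these targets, the local minimizer above has nonzero error. ∎

**Remark 3 (The harmonic mean).** Let $n>m$, $K>0$ and $\tau_\ell=K_\ell/K$. Since $K_\ell+t=(1-\tau_\ell)t+\tau_\ell(K+t)$, condition (5) follows from
$$d_\ell\ \ge\ \Big(\frac{1-\tau_\ell}{n}+\frac{\tau_\ell}{m}\Big)^{-1}.$$
This bound is also necessary when $t_*=mK/(n-m)$ is an integer, as we see by taking $t=t_*$. In general, the two conditions differ only because $t$ is restricted to integers. For $n=12$, $m=4$ and four layers of degree $2$, we have $t_*=4$. The bounds on the hidden widths are then $8$, $6$ and $4.8$.

**Remark 4 (Exceptional data).** The null set in Theorem 2 need not be empty. Take widths $(2,3,3,2)$ and degrees $(0,2,0)$, which satisfy (c). Let $W_1=(e_1,0)$ and $W_3=W_1^\top$. Let the first row and first column of $W_2$ be $(1,z,z^2)$, with zeros elsewhere. The product is $\operatorname{diag}(1,0)$.

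At nearby weights, let $b$ be the second column of $W_1$ and $a$ the second row of $W_3$. The off-diagonal entries of the product have norms at least $\|a\|/2$ and $\|b\|/2$. Its $(2,2)$ entry is $O(\|a\|\|b\|)$. For small $\varepsilon>0$, the original weights are therefore a local minimizer for the target $\operatorname{diag}(1,\varepsilon)$, although zero error is attainable.

## 7 Concluding remarks

We have described the local minima of multi-channel linear convolutional networks through the ranks of their Toeplitz matrices. For generic data, these ranks always equal their min-cut bounds. When the narrow indices occupy at most two levels, every local minimum comes from one on the min-cut variety. This gives an exact condition on the widths for all generic local minima of convex losses to be optimal among all filters.

Our analysis concerns local minima and does not address saddle points or convergence rates. When the min-cut variety is a proper subset of the filter space, it may carry non-global minima of its own. The proofs also rely on the splitting of bundles on a single projective line, so they do not cover larger strides or convolutions in two or more dimensions.

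## References

[1] P. Baldi. Linear learning: landscapes and algorithms. *NIPS*, 1988.

[2] P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 1989.

[3] R. Bitmead, S.-Y. Kung, B. Anderson and T. Kailath. Greatest common divisors via generalized Sylvester and Bezout matrices. *IEEE Trans. Automatic Control*, 1978.

[4] N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NIPS*, 2016.

[5] K. Clancey and I. Gohberg. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.

[6] M. Defferrard, X. Bresson and P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. *NIPS*, 2016.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

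[8] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 1975.

[9] I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[10] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[11] M. Hazewinkel and C. Martin. A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line. *J. Pure Appl. Algebra*, 1982.

[12] M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT*, 2022.

[13] K. Kawaguchi. Deep learning without poor local minima. *NIPS*, 2016.

[14] K. Kohn, T. Merkh, G. Montúfar and M. Trager. Geometry of linear convolutional networks. *SIAM J. Appl. Algebra Geom.*, 2022. arXiv:2108.01538.

[15] K. Kohn, G. Montúfar, V. Shahverdi and M. Trager. Function space and critical points of linear convolutional networks. *SIAM J. Appl. Algebra Geom.*, 2024. arXiv:2304.05752.

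[16] T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018. arXiv:1712.01473.

[17] B. Legat, C. Yuan and P. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *SIAM J. Optim.*, 2023.

[18] E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 2025.

[19] M. Nouiehed and M. Razaviyayn. Learning deep models: critical points and local openness. *INFORMS J. Optim.*, 2022.

[20] M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020. arXiv:1910.01671.

[21] P. Van Dooren and F. Dopico. Robustness and perturbations of minimal bases. *Linear Algebra Appl.*, 2018.

[22] K. Xu, M. Zhang, S. Jegelka and K. Kawaguchi. Optimization of graph neural networks: implicit acceleration by skip connections and more depth. *ICML*, 2021.

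[23] V. Zakharov and A. Shabat. Integration of nonlinear equations of mathematical physics by the method of inverse scattering II. *Funct. Anal. Appl.*, 1979.
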